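\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{cite}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{introtheorem}{Theorem}
\renewcommand{\theintrotheorem}{\Alph{introtheorem}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem*{conda}{Condition $\mathbf{A}$}
\newtheorem*{condb}{Condition $\mathbf{B}$}
\newtheorem*{condc}{Condition $\mathbf{C}$}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
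\newcommand{\sZ}{\mathscr{Z}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\Pst}{\mathsf{P}_{\!*}}
\newcommand{\oP}{o_{\mathbb{P}}}
\allowdisplaybreaks

\title{The Gaussian Mixture Model as a Spin Glass:\\ Sharp Recovery Thresholds for Tempered Mean Field Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine when a choice of temperature makes Mean Field Variational Bayesian Inference (MFVBI) recover the classes of a Gaussian Mixture Model (GMM) with unknown weights, means and covariances, for $N$ observations in dimension $\sqrt N\ll P\ll N$. We compute the free energy as a function of the confusion matrix. Besides a Curie--Weiss term and a term favouring unequal classes, it contains the ground state energy of a Potts spin glass. For two equally weighted spherical components at distance $\Delta$, ordinary MFVBI needs $\log\Delta$ of order $P^2/N$. For $P\ll N^{3/4}$, cooling lowers the threshold to $\log\Delta=(\Pst/\sqrt2)\,P/\sqrt N$, where $\Pst\approx0.7632$ is the Parisi constant, and no temperature does better. Below this value the cooled method returns a partition that is asymptotically independent of the truth. We also obtain sharp thresholds for any number of components, and the order of the threshold for unequal covariances. All results hold for the exact posterior as well.
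\end{abstract}
\textbf{keywords:} Gaussian mixture model, mean field variational inference, partition function, spin glass, Parisi constant, phase transition

\section{Introduction}

MFVBI replaces a posterior distribution by the nearest product measure, and the GMM with a Normal--Wishart prior is its textbook application \cite{attias,blei}. In fixed dimension its large sample behaviour is now understood in detail \cite{wangblei,wangyang,pham}. In growing dimension, much of the theory assumes that the covariances are known or shared. Then a separation tending to infinity, however slowly, is enough for spectral clustering when $P\lesssim N$ \cite{loffler}, and for maximum likelihood when $P\log N\ll N$ \cite{ddw}. With one unknown covariance per class, Chandra, Canale and Dunson \cite{chandra} showed that the posterior on partitions degenerates when $P\to\infty$ with $N$ fixed. We know of no earlier sharp threshold for this model when both $N$ and $P$ grow.

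Statistical mechanics has long been applied to mixtures of spherical components \cite{rose,lesieur}. Bahraini and Sadeghi \cite{bs} proposed such a treatment of the full model. They raise the joint posterior of parameters and labels to a power $\beta$, group the labellings by their confusion matrix with the truth, and replace the energy of a labelling by the average over its group. This leads to a free energy of Curie--Weiss type on Markov matrices, from which they argue that a suitable $\beta$ makes MFVBI correct. They work in fixed dimension and leave a rigorous computation of the partition function open.

We carry out this computation for $\sqrt N\ll P\ll N$, and use it to decide when the temperature can be tuned in this way. In this range the energy of a labelling cannot be replaced by its group average. The fluctuations inside a group form a spin glass, whose ground states can beat the true labelling even when the clusters are extremely far apart.

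Let $x_1,\dots,x_N\in\R^P$ come from $K$ components $\mathcal N(\tilde\mu_j,\tilde\Sigma_j)$ with true labels $\tilde z$, and let $p_\beta$ be the tempered posterior. As in \cite{bs}, only labellings in which every class has at least $l_0N$ points are allowed. Section~\ref{sec:not} gives the model and Conditions $\mathbf A$--$\mathbf C$, which are assumed throughout. The confusion matrix of a labelling $z$ and its overlap with the truth are
\[
A_{kj}=\frac1N\#\{i: z_i=k,\ \tilde z_i=j\},\qquad
\ov(A)=\frac1{K-1}\Big(\sum_{k,j}\frac{A_{kj}^2}{\rho_k\tilde\rho_j}-1\Big)\in[0,1],
\]
where $\rho_k$ and $\tilde\rho_j$ are the row and column sums of $A$. The overlap is $1$ when the two partitions coincide and $0$ when they are independent. We write $\sZ_A$ for the set of labellings with confusion matrix $A$.

A set of labellings is \emph{negligible} if $N^{-1}$ times the logarithm of its $p_\beta$-mass tends to $-\infty$ in probability. Such a set has vanishing mass under the posterior, and also under every minimizer of the MFVBI problem (Lemma~\ref{lem:mf}). We say that there is
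\begin{itemize}
\item \emph{recovery} if $\{\ov\le1-\eta\}$ is negligible for every $\eta>0$;
\item \emph{failure} if $\{\ov\ge1-\eta\}$ is negligible for some $\eta>0$;
\item \emph{total failure} if $\{\ov\ge\eta\}$ is negligible for every $\eta>0$.
\end{itemize}

The free energy has three terms. For a probability vector $w$, let $\Sigma(w)$ be the covariance matrix of $\sum_jw_j\mathcal N(\tilde\mu_j,\tilde\Sigma_j)$, and put
\[
\varphi(w)=\frac12\Big(\log\det\Sigma(w)-\sum_jw_j\log\det\tilde\Sigma_j\Big),\qquad
\hat\Phi(A)=\sum_k\rho_k\,\varphi(A_{k\cdot}/\rho_k).
\]
Up to normalization, the prior and a bounded term, $\hat\Phi$ is the Legendre transform of \cite{bs}. We measure the signal by
\[
\cI=\max_w\varphi(w),\qquad \cI_{\min}=\min_{j\ne l}\varphi\big(\tfrac12(e_j+e_l)\big).
\]
The second term does not involve the true means or covariances. With independent standard Gaussians $J_{ij}$, and with $S_k=\{i:z_i=k\}$, put
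\begin{equation}\label{eq:G}
\cG(z)=\frac12\sum_k\frac1{|S_k|}\sum_{i,j\in S_k}J_{ij},\qquad
\cE(A)=\lim_{N\to\infty}\frac1{\sqrt N}\,\E\max_{z\in\sZ_A}\cG(z).
\end{equation}
This is the ground state energy of a Potts spin glass constrained to $A$. Proposition~\ref{prop:E} shows that the limit exists and is continuous in $A$. The third term depends only on the class sizes. If $\nu$ is the exponent of the Wishart prior, put
\[
\vartheta=\frac P{\sqrt N},\qquad \tau=\frac1{N^2}\sum_{i=0}^{P-1}(\nu+i)^2\asymp\frac{P^3}{N^2},\qquad
\cT_\beta=\vartheta+\frac{\vartheta^2}\beta+\tau,
\]
\[
V_\beta(A)=\frac{\vartheta^2}{4\beta}\sum_k\log\frac1{K\rho_k}+\frac\tau4\sum_k\Big(\frac1{\rho_k}-K\Big)\ \ge0 .
\]

\begin{introtheorem}\label{thm:A}
Uniformly over $\beta\ge1$ and over the confusion matrices $A$ of allowed labellings,
\[
\frac1{\beta N}\log p_\beta(\sZ_A)=C_{N,\beta}-\hat\Phi(A)+\vartheta\,\cE(A)+V_\beta(A)+\oP(\cI+\cT_\beta),
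\]
where $C_{N,\beta}$ depends on the data but not on $A$.
\end{introtheorem}

This gives the phase diagram up to constants. From now on $\beta$ may depend on $N$.

\begin{introtheorem}\label{thm:B}
\begin{itemize}
\item[(i)] If $\beta\ge1$, $\cI=O(\cI_{\min})$ and $\cI\gg\cT_\beta$, there is recovery.
\item[(ii)] If $\beta\ge1$ and $\cI\ll\cT_\beta$, or if $\beta\le1$ and $\cI\ll\vartheta^2$, there is failure.
\item[(iii)] If $\beta\ge1$ and $\cI\ll\vartheta$, there is total failure. This remains so after $p_\beta$ is reweighted by any function of the class sizes, for example after conditioning on the true sizes.
\end{itemize}
\end{introtheorem}

For components with a common covariance and a separation at most polynomial in $N$, we have $\cI=O(\log N)$. Total failure therefore occurs whenever $P\gg\sqrt N\log N$, although each class contains far more points than there are dimensions.

To obtain sharp constants we consider the \emph{simplex model}. Here $\tilde\Sigma_j=I$, the true proportions tend to $1/K$, and $|\tilde\mu_j-\tilde\mu_l|=\Delta\ge2$ for all $j\ne l$. We exclude finitely many values of $l_0$ by asking that $Kl_0\ne i/m$ for integers $1\le i<m<K$, which is no restriction when $K=2$. Put
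\[
r(A)=\sum_k\rho_k\big(\#\{j:A_{kj}>0\}-1\big),\quad
L_\beta=\sup_A\frac{\vartheta\,\cE(A)+V_\beta(A)}{r(A)},\quad
s_K=\sup_A\frac{\cE(A)}{r(A)}.
\]
The suprema are over nonnegative matrices with column sums $1/K$, row sums at least $l_0$, and $r(A)>0$. The constant $s_K\in(0,\infty)$ depends only on $K$ and $l_0$.

\begin{introtheorem}\label{thm:C}
Consider the simplex model, and fix $\epsilon\in(0,1)$.
\begin{itemize}
\item[(i)] Let $\beta\ge1$. If $\log\Delta\le(1-\epsilon)L_\beta$, there is failure. If $\log\Delta\ge(1+\epsilon)L_\beta$, there is recovery. If in the latter case $\Delta\ge N$, then the set of all partitions other than the true one is negligible.
\item[(ii)] If $\log\Delta\le(1-\epsilon)s_K\vartheta$, there is failure for every $\beta$ at which $p_\beta$ is defined.
\item[(iii)] If $\log\Delta\ge(1+\epsilon)s_K\vartheta$, there is recovery in each of the following settings:
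\begin{itemize}
\item[(a)] $P\ll N^{3/4}$ and $\beta\gg\vartheta$;
\item[(b)] $\beta\ge1$, and $p_\beta$ is reweighted by $\exp(-\sum_kc_\beta(|S_k|))$, with $c_\beta$ as in \eqref{eq:c}.
\end{itemize}
\end{itemize}
\end{introtheorem}

For two classes we identify the constant. The Parisi constant $\Pst\approx0.7632$ is the ground state energy of the Sherrington--Kirkpatrick model:
\begin{equation}\label{eq:SK}
\Pst=\lim_{N\to\infty}\frac1N\,\E\max_{\sigma\in\{\pm1\}^N}H_N(\sigma),\qquad H_N(\sigma)=\frac1{\sqrt{2N}}\sum_{i,j}J_{ij}\sigma_i\sigma_j .
\end{equation}

\begin{introtheorem}\label{thm:D}
In the simplex model with $K=2$, for every $l_0\in(0,1/2)$,
\[
s_2=\frac{\Pst}{\sqrt2},\qquad\text{whereas}\qquad L_1\sim\frac{-\log\big(4l_0(1-l_0)\big)}{4(1-l_0)}\cdot\frac{P^2}N .
\]
In settings (a) and (b) of Theorem~\ref{thm:C} there is total failure when $\log\Delta\le(1-\epsilon)s_2\vartheta$. Thus the overlap jumps from $0$ to $1$ at the threshold.
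\end{introtheorem}

For example, let the two means differ by one standard deviation in every coordinate, so that $\Delta=\sqrt P$. Ordinary MFVBI needs a sample of order $P^2/\log P$. The best temperature needs $(2\Pst^2+o(1))P^2/\log^2P$.

The proof first separates signal from noise, uniformly over all labellings (Section~\ref{sec:split}). It then compares the noise with the field $\cG$ and studies $\cE$ (Section~\ref{sec:noise}). The comparison combines the interpolation of Nourdin, Peccati and Viens \cite{npv} with the idea behind Chatterjee's second order Poincar\'e inequality \cite{chatterjee}. The existence of $\cE$ follows the argument of Guerra and Toninelli \cite{gt}. The evaluation of $s_2$ uses Guerra's bound \cite{guerra} and the zero temperature Parisi formula \cite{talagrand,ac}. The same constant governs extremal cuts of sparse random graphs, as Dembo, Montanari and Sen showed \cite{dms}. No statement of \cite{bs} is used in the proofs.

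\section{Notation for the Tempered GMM}\label{sec:not}

Fix $K\ge2$ and $l_0\in(0,1/K)$. We condition on the true labels, and assume that the true class proportions converge to numbers $\tilde\pi_j>l_0$. The data are
\[
x_i=\tilde\mu_{\tilde z_i}+y_i,\qquad y_i=\tilde\Sigma_{\tilde z_i}^{1/2}g_i,
\]
with $g_i$ independent standard Gaussian vectors in $\R^P$. Let $X,Y,G$ be the matrices with rows $x_i,y_i,g_i$. A subscript $S$ selects the rows in $S$. For a labelling $z$ put $N_k=|S_k|$.

Let $M$ be the manifold of parameters $\xi=(\pi_k,\mu_k,\Lambda_k)_{k\le K}$. Its reference measure is Lebesgue measure on the weights and means, times the Fisher--Rao volume $(\det\Lambda)^{-(P+1)/2}d\Lambda$ on each precision matrix. The prior density is proportional to
\[
p(\xi)=\prod_k\pi_k^{\alpha_0-1}(\det\Lambda_k)^{\nu/2}\exp\Big(-\tfrac12\tr(\Psi\Lambda_k)-\tfrac\kappa2\mu_k^T\Lambda_k\mu_k\Big).
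\]
This is the usual Dirichlet--Normal--Wishart prior when $\Psi\succ0$, $\kappa>0$ and $\nu>P$. Improper priors are also allowed.

\begin{conda}
For a constant $C_0$ and all $j$, we have $C_0^{-1}I\preceq\tilde\Sigma_j\preceq C_0I$, $\,0\preceq\Psi\preceq C_0I$, $\,0\le\nu\le C_0P$, $\,1\le\alpha_0\le C_0$, $\,0\le\kappa\le C_0$ and $\kappa|\tilde\mu_j|^2\le C_0N$.
\end{conda}

\begin{condb}
Labellings range over $\sZ_0=\{z\in\{1,\dots,K\}^N:\min_kN_k\ge l_0N\}$.
\end{condb}

\begin{condc}
$\sqrt N\ll P\ll N$. If the $\tilde\Sigma_j$ are not all equal, then also $P\ll N^{3/4}$.
\end{condc}

The tempered posterior on $M\times\sZ_0$ is
\[
p_\beta(\xi,z)\propto\Big(p(\xi)\prod_i\pi_{z_i}\,\mathcal N(x_i\,|\,\mu_{z_i},\Lambda_{z_i}^{-1})\Big)^\beta .
\]
Let $\cA$ be the set of nonnegative $K\times K$ matrices of total mass one whose row and column sums are all at least $l_0$. Let $\cA_N$ be the set of confusion matrices of labellings in $\sZ_0$. It has polynomially many elements and lies in $\cA$ for large $N$. Normalizing the columns gives the Markov matrices of \cite{bs}. We call $A\in\cA$ \emph{monomial} if each row has exactly one positive entry. This is equivalent to $\ov(A)=1$.

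Let $\Pi_z$ be the orthogonal projection of $\R^N$ onto the span of the indicators $\one_{S_k}$. Then
\begin{equation}\label{eq:proj}
\cG(z)=\tfrac12\tr(J\Pi_z),\qquad \E\,\cG(z)\cG(z')=\tfrac14\tr(\Pi_z\Pi_{z'}),\qquad \ov=\frac{\tr(\Pi_z\Pi_{\tilde z})-1}{K-1}.
\end{equation}

Constants $c,C$ depend only on $K,l_0,C_0,\tilde\pi$, and $N$ is large. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ for the operator, Frobenius and $L^p$ norms. We use Gaussian concentration and the inequalities of Slepian, Sudakov--Fernique and Sudakov \cite{lt}, together with three further standard facts.
\begin{itemize}
\item[(F1)] A locally Lipschitz function $h$ of a standard Gaussian vector satisfies $\|h-\E h\|_p\le C\sqrt p\,\|\,|\nabla h|\,\|_p$ for $p\ge2$ \cite{pisier}.
\item[(F2)] For any $m$ random variables, $\|\max_i|h_i|\,\|_p\le m^{1/p}\max_i\|h_i\|_p$.
\item[(F3)] If $s\mapsto sf'(s^2)$ is Lipschitz on $\R$, then $\phi_f(B)=Bf'(B^TB)$ is Lipschitz in the Frobenius norm, with the same constant. This is the usual bound for Lipschitz functions of symmetric matrices, applied to the symmetric dilation of $B$. The gradient of $B\mapsto\tr f(B^TB)$ is $2\phi_f(B)$.
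\end{itemize}

\section{MFVBI and the Marginal on Labellings}

MFVBI minimizes $D_{KL}(q\|p_\beta)$ over product measures $q=q^1\times q^2$ on $M\times\sZ_0$.

\begin{lemma}\label{lem:mf}
Some product measure satisfies $D_{KL}(q\|p_\beta)\le N\log K$. A negligible set has mass tending to zero in probability, uniformly over all probability measures $q$ that satisfy this bound.
\end{lemma}
\begin{proof}
Let $z$ be the most probable labelling. The product $p_\beta(\cdot\,|\,z)\times\delta_z$ has divergence $-\log p_\beta(z)\le N\log K$. For any $q$ and any set $E$, data processing gives $D_{KL}(q\|p_\beta)\ge q(E)\log(1/p_\beta(E))-\log2$.
\end{proof}

It is therefore enough to study the marginal $p_\beta(z)$. For a set $S$ of $n$ indices put
\[
T_S=\Psi+X_S^T\Big(I-\frac{\one\one^T}{n+\kappa}\Big)X_S,\qquad a(n)=\frac\beta2(n+\nu'),\qquad \nu'=\nu-\frac1\beta .
\]
The Gaussian integral over $\mu_k$ and the Wishart integral over $\Lambda_k$ give
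\begin{equation}\label{eq:marg}
p_\beta(z)\propto\int\prod_k\pi_k^{\beta(N_k+\alpha_0-1)}d\pi\ \prod_k(N_k+\kappa)^{-P/2}\ \prod_k\frac{\prod_{i=0}^{P-1}\Gamma(a(N_k)-i/2)}{(\det T_{S_k})^{a(N_k)}} .
\end{equation}
Here we used that $\sum_ka(N_k)$ does not depend on $z$. The integrals converge on all of $\sZ_0$ exactly when $\beta(\lceil l_0N\rceil+\nu)>P$, and we call such $\beta$ \emph{admissible}. Admissibility implies $\beta N\ge cP$, and hence $|\nu'|\le CP$ because $N\le P^2$.

The integral over $\pi$ lies between $c(2K)^{-C\beta N}$ and $1$. Consequently the logarithms of the first two factors in \eqref{eq:marg} vary by $O(\beta N)$ over $\sZ_0$, which will be too small to matter. The main dependence on the class sizes comes from
\begin{equation}\label{eq:c}
c_\beta(n)=\sum_{i=0}^{P-1}\Big(\log\Gamma\big(a(n)-i/2\big)-a(n)\log(n-i)\Big),\qquad \lceil l_0N\rceil\le n\le N .
\end{equation}

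\begin{lemma}\label{lem:size}
For every admissible $\beta$ we have $c_\beta''(n)\ge cP^2/N^2$. Uniformly over $\beta\ge1$ and $z\in\sZ_0$,
\[
\frac1{\beta N}\sum_kc_\beta(N_k)=\mathrm{const}+V_\beta(A)+o(\vartheta^2/\beta+\tau).
\]
\end{lemma}
\begin{proof}
Put $u_i=n-i$ and $d_i=\nu+i-(i+1)/\beta$, so that $a(n)-i/2=\beta(u_i+d_i)/2>0$. Since $1/x\le(\log\Gamma)''(x)\le1/x+1/x^2$, differentiation gives
\[
c_\beta''(n)=\sum_{i=0}^{P-1}\Big(\frac{\beta d_i^2}{2u_i^2(u_i+d_i)}+\frac i{2u_i^2}+\epsilon_i\Big),\qquad0\le\epsilon_i\le\frac1{(u_i+d_i)^2}.
\]
The first claim follows. If $\beta\ge1$, then $u_i$ and $u_i+d_i$ are both $n+O(P)$, and $\beta d_i^2=\beta(\nu+i)^2+O(P^2)$. Hence
\[
c_\beta''(n)=(1+o(1))\Big(\frac{P^2}{4n^2}+\frac{\beta N^2\tau}{2n^3}\Big).
\]
Integrate twice. Affine functions of $N_k$ sum to a constant.
\end{proof}

\section{Splitting the Marginal into Signal and Noise}\label{sec:split}

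In this section $S$ ranges over all index sets of size $n\ge l_0N$. Let $w_j$ be the fraction of $S$ that lies in the true class $j$, and put $\bar\Sigma=\sum_jw_j\tilde\Sigma_j$. Let $\Pi^S$ be the projection of $\R^S$ onto the vectors that are constant on each true class. It has rank at most $K$.

\begin{lemma}\label{lem:cond}
There is an event $\Omega$ of probability at least $1-e^{-N}$ on which, for all $S$,
\[
cNI\preceq Y_S^T(I-\Pi^S)Y_S\preceq Y_S^TY_S\preceq CNI,
\]
and the same holds with $G$ in place of $Y$.
\end{lemma}
\begin{proof}
We have $\|Y\|\le C_1\sqrt N$ outside an event of probability $e^{-2N}$. For a fixed unit vector $v$, the vector $(I-\Pi^S)Y_Sv$ is Gaussian on a space of dimension $d\ge l_0N-K$, with covariance at least $C_0^{-1}I$ on that space. Its norm is thus below $2\epsilon\sqrt N$ with probability at most $(C\epsilon)^d$. Take a union bound over at most $2^N$ sets $S$ and over an $(\epsilon/C_1)$-net of the unit sphere, of size at most $(3C_1/\epsilon)^P=e^{o(N)}$. A small constant $\epsilon$ gives the lower bound. The argument for $G$ is identical.
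\end{proof}

\subsection{The Means}

\begin{lemma}\label{lem:means}
On $\Omega$, uniformly in $S$,
\[
\log\det T_S=\log\det(Y_S^TY_S)+\log\det\Sigma(w)-\log\det\bar\Sigma+O(1).
\]
\end{lemma}
\begin{proof}
For $B$ of rank at most $K$ put $\lambda(B)=\log\det(I+B^TB)$. If $cI\preceq T\preceq CI$, and $B'$ also has rank at most $K$, then
\begin{equation}\label{eq:rank}
\log\det(T+B^TB)=\log\det T+\lambda(B)+O(1),\qquad|\lambda(B)-\lambda(B')|\le K\|B-B'\| .
\end{equation}
The first relation follows from $\det(T+B^TB)=\det T\det(I+BT^{-1}B^T)$. The second follows from Weyl's inequality, since $\log(1+s^2)$ is $1$-Lipschitz.

Write $X_S=\mathsf M+Y_S$, where $\Pi^S\mathsf M=\mathsf M$. Put $Q=\Pi^S-\one\one^T/n$ and $T^0=Y_S^T(I-\Pi^S)Y_S$. Then
\[
T_S=\Psi+T^0+B^TB,\qquad B=\Big(Q+\sqrt{\tfrac\kappa{n+\kappa}}\,\tfrac{\one\one^T}n\Big)X_S .
\]
Deleting $\Psi$ changes $\log\det T_S$ by $O(P/N)$. By Condition $\mathbf A$ we have $\|B-Q\mathsf M\|\le C\sqrt N$. Therefore \eqref{eq:rank} gives
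\[
\log\det T_S=\log\det T^0+\lambda(Q\mathsf M/\sqrt n)+O(1).
\]
Finally apply \eqref{eq:rank} to $Y_S^TY_S/n=T^0/n+Y_S^T\Pi^SY_S/n$ and to $\Sigma(w)=\bar\Sigma+\mathsf M^TQ\mathsf M/n$.
\end{proof}

\subsection{The Covariances}

Put $W_S=G_S^TG_S/n$ and $\hat W_S=\bar\Sigma^{-1/2}Y_S^TY_S\bar\Sigma^{-1/2}/n$. Both have mean $I$. On $\Omega$ their spectra lie in a fixed compact interval of $(0,\infty)$, which we take to contain $1$ in its interior. Fix a smooth $f$ with compact support in $(0,\infty)$ that equals $\log x-x+1$ on this interval, and let $\ell(x)=f(x)+x-1$. Define
\[
\zeta_S=\tr\ell(W_S)-\E\tr\ell(W_S),\qquad U_S=\tr\ell(\hat W_S)-\tr\ell(W_S),
\]
and $\mathfrak d=\max_{j,l}\|\tilde\Sigma_j-\tilde\Sigma_l\|_F$. If $\mathfrak d=0$, then $U_S=0$. Since $\Sigma(w)\succeq\bar\Sigma$ and $\log\det$ is strongly concave on $\{0\prec\Sigma\preceq C_0I\}$, we have
\begin{equation}\label{eq:dI}
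\mathfrak d^2\le C\cI .
\end{equation}

\begin{lemma}\label{lem:cov}
$\E\max_S|\zeta_S|\le C\sqrt P$ and $\E\max_S|U_S|\le C\big(\mathfrak d+\mathfrak d^2P/N+P^3/N^2\big)$.
\end{lemma}
\begin{proof}
Let $\omega=\|G\|/\sqrt N$, which satisfies $\|\omega\|_N\le C$. As $\ell'$ is bounded, $|\nabla\zeta_S|\le C\omega\sqrt{P/N}$. The first bound follows from (F1) and (F2) with $p=N$.

Put $R_j=\bar\Sigma^{-1/2}\tilde\Sigma_j^{1/2}$, so that $\|R_j-I\|_F\le C\mathfrak d$. Let $\hat G$ have rows $R_{\tilde z_i}g_i$ for $i\in S$. Then $\hat W_S=\hat G^T\hat G/n$, and
\[
\nabla_{g_i}U_S=\frac2{\sqrt n}\Big(R_{\tilde z_i}^T\,\phi_\ell(\hat G/\sqrt n)_i-\phi_\ell(G_S/\sqrt n)_i\Big),
\]
where the subscript $i$ selects a row. Treat the $K$ true classes separately and use $\|BB'\|_F\le\|B\|\|B'\|_F$. This gives $\|\hat G-G_S\|_F\le C\omega\mathfrak d\sqrt N$. It also shows that replacing $R_{\tilde z_i}^T$ by $I$ changes the gradient by at most $C\omega\mathfrak d/\sqrt N$. By (F3), $|\nabla U_S|\le C\omega\mathfrak d/\sqrt N$. So (F1) and (F2) give $\E\max_S|U_S-\E U_S|\le C\mathfrak d$.

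It remains to bound $\E U_S=\E\tr f(\hat W_S)-\E\tr f(W_S)$. For $t\ge-1$ we have $|f(1+t)+t^2/2-t^3/3|\le Ct^4$. Lemma~\ref{lem:mom} in the Appendix, applied to both matrices, gives $|\E U_S|\le C(\mathfrak d^2P/N+P^3/N^2)$.
\end{proof}

\subsection{The Decomposition}

The noise enters through the Hamiltonian
\[
\cH(z)=-\frac1{2P}\sum_kN_k\big(\tr f(W_{S_k})-\E\tr f(W_{S_k})\big),
\]
which is a function of $G$ alone.

\begin{proposition}\label{prop:dec}
Uniformly over admissible $\beta$ and over $z\in\sZ_0$ with confusion matrix $A$,
\[
\frac1{\beta N}\log p_\beta(z)=\mathrm{const}+\frac1{\beta N}\sum_kc_\beta(N_k)-\hat\Phi(A)+\vartheta\,\frac{\cH(z)}{\sqrt N}+\oP(\vartheta+\cI),
\]
where the constant does not depend on $z$.
\end{proposition}
\begin{proof}
The determinant of $G_S^TG_S$ is a product of independent $\chi^2$ variables with $n,n-1,\dots,n-P+1$ degrees of freedom. The variables $\log\det W_S$ and $\tr\ell(W_S)$ agree on $\Omega$ and have polynomially bounded second moments. Hence $P\log n+\E\tr\ell(W_S)=\sum_{i<P}\log(n-i)+O(1)$. By Lemma~\ref{lem:means}, on $\Omega$,
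\[
\log\det T_S=\sum_{i=0}^{P-1}\log(n-i)+\Big[\zeta_S+2\varphi(w)+\sum_jw_j\log\det\tilde\Sigma_j\Big]+U_S+O(1).
\]
Insert this in \eqref{eq:marg}. The first sum combines with the Gamma factors to give $c_\beta$. After division by $\beta N$, the other terms for class $k$ carry the coefficient $-\frac12(\rho_k+\nu'/N)$.

The brackets, multiplied by $-\rho_k/2$ and summed, give $(P/N)\cH(z)-\hat\Phi(A)$ plus a constant. Indeed, $\sum_kN_k\tr W_{S_k}=\|G\|_F^2$ and the column sums of $A$ do not depend on $z$.

For the part with coefficient $\nu'/N=O(P/N)$, use $0\le\varphi\le\cI$ and $|\log\det\tilde\Sigma_j-\log\det\tilde\Sigma_1|\le C\sqrt P\,\mathfrak d$. By Lemma~\ref{lem:cov} and \eqref{eq:dI}, the total error on $\Omega$ is bounded by a random variable that does not depend on $\beta$ or $z$ and has mean at most
\[
C\Big(1+\sqrt{\cI}+\frac PN\,\cI+\frac{P^{3/2}}N\Big)+C\Big(\frac{P^{3/2}}N\sqrt{\cI}+\frac{P^3}{N^2}\Big)\one_{\{\mathfrak d>0\}} .
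\]
We have $\vartheta\to\infty$ and $P^{3/2}/N=o(\vartheta)$. If $\mathfrak d>0$, Condition $\mathbf C$ gives $P^3/N^2=o(\vartheta)$. So the bound is $o(\vartheta+\cI)$.
\end{proof}

\section{Free Energy Associated with the Noise}\label{sec:noise}

\subsection{Comparison with a Gaussian Field}

\begin{proposition}\label{prop:univ}
Uniformly over $A\in\cA_N$, we have $\max_{\sZ_A}\cH=\E\max_{\sZ_A}\cG+\oP(\sqrt N)$.
\end{proposition}
\begin{proof}
On the rows in $S_k$, the gradient of $\cH(z)$ in $G$ equals $-P^{-1}\sqrt{N_k}\,\phi_f(G_{S_k}/\sqrt{N_k})$. By (F3), $\nabla\cH(z)$ is a $(C/P)$-Lipschitz function of $G$. Since $xf'(x)^2\le C(x-1)^2$, Lemma~\ref{lem:mom} gives $\E|\nabla\cH(z)|^2\le C$. Both properties pass to
\[
\mathsf v_z(G)=\int_0^1\E'\,[\nabla\cH(z)]\big(tG+\sqrt{1-t^2}\,G'\big)\,dt,
\]
where $\E'$ averages over an independent copy $G'$. By (F1), the $L^N$ norms of $|\nabla\cH(z)|$ and $|\mathsf v_z|$ are at most $C(1+\sqrt N/P)\le C$.

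The Gaussian covariance identity states that $\E[\cH(z)h]=\E\langle\mathsf v_z,\nabla h\rangle$ for smooth $h(G)$ with square integrable gradient. In particular $\mathsf K_{zz'}=\langle\mathsf v_z,\nabla\cH(z')\rangle$ has mean $\Cov(\cH(z),\cH(z'))$. By Lemma~\ref{lem:covH}, this mean is $\frac14\tr(\Pi_z\Pi_{z'})+O(\sqrt{P/N})$. Moreover $|\nabla\mathsf K_{zz'}|\le(C/P)(|\mathsf v_z|+|\nabla\cH(z')|)$. There are at most $K^{2N}$ pairs $(z,z')$, so (F1) and (F2) with $p=N$ give
\begin{equation}\label{eq:stein}
\E\max_{z,z'}\big|\mathsf K_{zz'}-\tfrac14\tr(\Pi_z\Pi_{z'})\big|\le C\delta_N,\qquad\delta_N=\frac{\sqrt N}P+\sqrt{\frac PN}\to0 .
\end{equation}

Take $\cG$ independent of $G$. For $b>0$ let $\Theta(y)=b^{-1}\log\sum_{z\in\sZ_A}e^{by_z}$, which satisfies $\sum_{z,z'}|\partial_z\partial_{z'}\Theta|\le2b$. The covariance identity and Gaussian integration by parts give
\[
\frac d{ds}\E\,\Theta\big(\sqrt s\,\cH+\sqrt{1-s}\,\cG\big)=\frac12\,\E\sum_{z,z'}\partial_z\partial_{z'}\Theta\cdot\big(\mathsf K_{zz'}-\tfrac14\tr(\Pi_z\Pi_{z'})\big).
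\]
By \eqref{eq:stein} this is $O(b\delta_N)$. Also $\Theta$ is within $N\log K/b$ of the maximum. The choice $b=\sqrt{N/\delta_N}$ yields $|\E\max_{\sZ_A}\cH-\E\max_{\sZ_A}\cG|\le C\sqrt{N\delta_N}$.

Finally, the gradient of $\max_{\sZ_A}\cH$ is bounded by $\max_z|\nabla\cH(z)|$, whose $L^N$ norm is at most $C$ by (F2). Apply (F1) and (F2) with $p=\log N$. The largest deviation of $\max_{\sZ_A}\cH$ from its mean, over $A\in\cA_N$, has expectation $O(\sqrt{\log N})$.
\end{proof}

\subsection{The Ground State Energy on Confusion Matrices}

Let $\mathbf n$ be an integer matrix with total $N$ and $\mathbf n/N\in\cA$. Fix a true labelling whose class sizes are the column sums of $\mathbf n$, and put $e(\mathbf n)=N^{-1/2}\,\E\max_{\sZ_{\mathbf n/N}}\cG$. As $\Var\cG(z)=K/4$, we have $0\le e(\mathbf n)\le C$.

\begin{proposition}\label{prop:E}
There is a continuous function $\cE\ge0$ on $\cA$ such that $e(\mathbf n)-\cE(\mathbf n/N)\to0$ uniformly as $N\to\infty$. It vanishes on monomial matrices. If $A^0=\rho\tilde\rho^T$ is the rank one matrix with the same margins as $A$, then
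\begin{equation}\label{eq:gap}
\cE(A)\le\cE(A^0)-c\,\ov(A)^3 .
\end{equation}
\end{proposition}
\begin{proof}
\emph{Existence.} Consider labellings with fixed class proportions $\rho$. The covariance of $\sqrt N\cG$ is $\frac N4\sum_{k,l}R_{kl}^2/(\rho_k\rho_l)$, where $R_{kl}=\#\{i:z_i=k,z'_i=l\}/N$. This is convex in $R$. Split a system with counts $(u+v)\mathbf n$ into systems with counts $u\mathbf n$ and $v\mathbf n$. On concatenated labellings, the field $\sqrt N\cG$ of the large system has the same variance as the sum of the corresponding independent fields of the two small systems. By convexity its covariances are no larger. Slepian's inequality shows that $u\mapsto u\,e(u\mathbf n)$ is superadditive. Hence $e(u\mathbf n)$ converges, which defines $\cE$ at rational points.

Next suppose that the entries of $\mathbf n-\mathbf n'$ have absolute sum at most $\delta N$, with $\delta\le1/2$. Realize the two systems on index sets whose true classes overlap as much as possible, with shared $J_{ij}$. Each labelling $z$ of either system has a partner $z'$ in the other whose classes differ in $O(\delta N)$ indices. Then $\Var(\cG(z)-\cG(z'))\le C\delta$, so the largest such difference has mean $O(\sqrt{\delta N})$. Thus $|e(\mathbf n)-e(\mathbf n')|\le C\sqrt\delta$. This gives a continuous extension of $\cE$, and comparison with a finite rational net gives uniform convergence. For a monomial matrix $\sZ_A$ is a single labelling, so $\cE(A)=0$.

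\emph{The gap.} Let $\mathbf n/N\to A$, where $\ov(A)>0$, and put $\eta=\ov(\mathbf n/N)$. Let $\sS$ be the set of all labellings whose class sizes are the row sums of $\mathbf n$. Put $m=\E\max_{\sS}\cG$ and $m_1=\sqrt N e(\mathbf n)$. Let $\bar e$ be the maximum of $\cE$ over matrices with the margins of $A$. Since $\sS$ is a union of polynomially many sets $\sZ_{A'}$, Gaussian concentration gives
\begin{equation}\label{eq:mbar}
m\le(\bar e+o(1))\sqrt N .
\end{equation}

Let $\varsigma$ be a uniformly random permutation of the indices. The set $\varsigma\sZ_{\mathbf n/N}\subset\sS$ consists of labellings that have overlap $\eta$ with $\varsigma\tilde z$. The maximum of $\cG$ on it has mean $m_1$ and variance at most $K/4$. So, with probability tending to one over $\cG$, the level set
\[
\mathscr L=\{z\in\sS:\cG(z)\ge m_1-N^{1/4}\}
\]
meets $\varsigma\sZ_{\mathbf n/N}$ for at least half of all $\varsigma$.

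On this event, let $\mathscr N$ be a maximal $(\eta/3)$-separated subset of $\mathscr L$ for the distance $\|\Pi_z-\Pi_{z'}\|_F$. By \eqref{eq:proj} the overlap is $\sqrt2$-Lipschitz for this distance. Hence, for at least half of all $\varsigma$, some point of $\mathscr N$ has overlap at least $\eta/2$ with $\varsigma\tilde z$. For a single labelling this has probability at most $2K^2e^{-c\eta N}$ over $\varsigma$. Indeed, $(K-1)\ov=\sum_{k,j}(A_{kj}-\rho_k\tilde\rho_j)^2/(\rho_k\tilde\rho_j)$, and Hoeffding's inequality for sampling without replacement applies to each entry. It follows that $|\mathscr N|\ge e^{c\eta N}/(4K^2)$.

Let $\cG'$ be an independent copy of $\cG$, and let $\delta\in(0,1)$. On the same event, Sudakov's minoration on $\mathscr N$ gives
\[
\E\big[\max_{\sS}(\cG+\delta\cG')\,\big|\,\cG\big]\ge m_1-N^{1/4}+c\,\delta\,\eta^{3/2}\sqrt N .
\]
The left side has mean $\sqrt{1+\delta^2}\,m$ and bounded variance. As $m\le C\sqrt N$, we obtain
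\[
m-m_1\ge\big(c\,\delta\,\eta^{3/2}-C\delta^2-o(1)\big)\sqrt N .
\]
Take for $\delta$ a small multiple of $\eta^{3/2}$. With \eqref{eq:mbar} this gives $\cE(A)\le\bar e-c\,\ov(A)^3$. In particular a matrix attaining $\bar e$ has overlap zero, so it is $A^0$.
\end{proof}

\subsection{Two Classes}

\begin{proposition}\label{prop:two}
Let $K=2$, and let $A\in\cA$ have column sums $1/2$. Then $\cE(A)\le r(A)\,\Pst/\sqrt2$. Equality holds when all entries of $A$ are $1/4$.
\end{proposition}
\begin{proof}
Encode $z$ by $\sigma\in\{\pm1\}^N$, let $m=N^{-1}\sum_i\sigma_i$, and let $v=(\sigma-m\one)/\sqrt{N(1-m^2)}$. Then $\Pi_z=\one\one^T/N+vv^T$. Up to a centred variable that does not depend on $z$,
\[
\cG(z)=\frac12v^TJv=\frac{H_N(\sigma-m\one)}{\sqrt{2N}\,(1-m^2)} .
\]
Lemma~\ref{lem:parisi} in the Appendix now gives $\cE(A)\le\Pst/\sqrt2$ for every $A$. This settles the case $r(A)=1$, in which both classes are mixed. The case $r(A)=0$ is the monomial one.

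In the remaining case one class $S$, of proportion $\rho<1/2$, lies inside a true class, and $r(A)=1-\rho$. Up to sign, $v=(\one_S-\rho\one)/\sqrt{N\rho(1-\rho)}$. We have
\[
\E(\cG(z)-\cG(z'))^2=\tfrac12(1-\langle v,v'\rangle^2)\le\tfrac12|v-v'|^2 .
\]
By Sudakov--Fernique, $\E\max\cG\le2^{-1/2}\,\E\max\langle h,v\rangle$ for a standard Gaussian vector $h$. Choose $x$ with $\mathbb P(h_1>x)=2\rho$. Since $S$ is chosen among $N/2$ indices,
\[
\E\max_S\sum_{i\in S}h_i\le\rho Nx+\frac N2\,\E(h_1-x)_+=\frac N2\,\frac{e^{-x^2/2}}{\sqrt{2\pi}} .
\]
The square $[-|x|,|x|]^2$ lies in the disc of radius $\sqrt2|x|$. Comparing their Gaussian measures gives $(1-4\rho)^2\le1-e^{-x^2}$, that is, $e^{-x^2}\le8\rho(1-2\rho)$. Therefore
\[
\frac{\sqrt2\,\cE(A)}{r(A)}\le\sqrt{\frac{1-2\rho}{\pi(1-\rho)^3}}\le\sqrt{\frac{32}{27\pi}}<\frac2\pi\le\Pst .
\]
The last bound is the energy of the signs of the top eigenvector \cite{alr}.

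For the equality, let $N$ be even. Flip the first $j$ spins of any $\sigma$, for $j=0,\dots,N$. The total spin moves in steps of two from its initial value to the opposite value, so it vanishes for some $j$. The cube is thus covered by $N+1$ images of $\{m=0\}$ under fixed sign changes. These preserve the law of $H_N$. By Gaussian concentration, $\E\max_{m=0}H_N\ge N\Pst-o(N)$. Now \eqref{eq:mbar}, with $\bar e=\cE(A^0)$, gives $\cE\ge\Pst/\sqrt2$ at the matrix with entries $1/4$.
\end{proof}

\section{Proofs of the Main Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
We have $\max_{\sZ_A}p_\beta\le p_\beta(\sZ_A)\le K^N\max_{\sZ_A}p_\beta$. Propositions~\ref{prop:dec}, \ref{prop:univ} and \ref{prop:E} therefore give, uniformly over $\beta\ge1$ and $A\in\cA_N$,
\begin{equation}\label{eq:fine}
\frac1{\beta N}\log p_\beta(\sZ_A)=\mathrm{const}+\frac1{\beta N}\sum_kc_\beta(N_k)-\hat\Phi(A)+\vartheta\,\cE(A)+\oP(\vartheta+\cI).
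\end{equation}
Apply Lemma~\ref{lem:size}.
\end{proof}

From here on the data lie in events, of probability tending to one, on which all the $\oP$ terms are bounded by deterministic $o$ terms. These events do not involve $\beta$. The conclusions therefore also cover temperatures chosen from the data. Letting $\beta\to\infty$, they cover the posterior mode, and in particular the classification likelihood estimator \cite{symons}. Put
\[
F(A)=-\hat\Phi(A)+\vartheta\,\cE(A)+V_\beta(A).
\]
For $\beta\ge1$, Theorem~\ref{thm:A} shows that a set of matrices is negligible if, on that set, $F$ stays below $\max_{\cA_N}F$ by a fixed positive multiple of $\cI+\cT_\beta$. We also write
\[
(\vartheta\,\cE+V_\beta)/\cT_\beta=F_t,\qquad t=(\vartheta,\vartheta^2/\beta,\tau)/\cT_\beta .
\]
The function $F_t(A)$ is continuous in $A$ and linear in $t$, and $t$ ranges over a compact simplex.

\begin{proof}[Proof of Theorem~\ref{thm:B}]
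(i) By compactness, for each $\eta>0$ there is $\eta'>0$ such that every $A\in\cA$ with $\ov(A)\le1-\eta$ has a row with two entries at least $\eta'$. The map $w\mapsto\Sigma(w)$ is concave in the matrix order, so $\varphi$ is concave and nonnegative. Hence $\hat\Phi(A)\ge2\eta'\cI_{\min}$ for these matrices. At the truth $\hat\Phi=0$, and the other terms of $F$ are $O(\cT_\beta)=o(\cI)$.

(ii) First let $\beta\ge1$, so that $F/\cT_\beta=F_t+o(1)$. Let $A$ be monomial with column sums $\tilde\pi$. There is a rank one matrix $A'$, with column sums $\tilde\pi$ and row sums above $l_0$, such that $F_t(A')>F_t(A)$. If $t_1>0$, take $A'=A^0$ and use \eqref{eq:gap}. If $t_1=0$, then $F_t$ is a strictly convex function of the row sums, and so has no maximum at an interior point. By compactness the gain is bounded below uniformly in $t$. The matrix $A'$ is a limit of matrices in $\cA_N$, and by continuity a gain persists over all $A\in\cA_N$ with $\ov(A)\ge1-\eta$, if $\eta$ is small.

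Now let $\beta\le1$ be admissible, and put $3\delta=\min_j\tilde\pi_j-l_0$. If $\eta$ is small, a labelling $z$ with overlap at least $1-\eta$ has all $N_k\ge(l_0+\delta)N$. Moving $\lfloor\delta N\rfloor$ points from class $1$ to class $2$, or from class $2$ to class $1$, keeps it in $\sZ_0$. By Lemma~\ref{lem:size}, one of these moves raises $\sum_kc_\beta(N_k)$ by at least $cP^2$. By Propositions~\ref{prop:dec} and \ref{prop:univ}, the rest of $\log p_\beta$ changes by $O(N(\cI+\vartheta))=o(P^2)$. So $p_\beta(\ov\ge1-\eta)\le K^Ne^{-cP^2/2}$, and $P^2\gg N$.

(iii) Let $A\in\cA_N$ have $\ov(A)\ge\eta$. Round $A^0$ to a matrix $A'\in\cA_N$ with exactly the same margins. The size terms in \eqref{eq:fine} agree for $A$ and $A'$, and so does any reweighting by class sizes. By \eqref{eq:gap},
\[
p_\beta(\sZ_A)\le\exp\big(-\beta N\vartheta(c\eta^3-o(1))\big)\,p_\beta(\sZ_{A'}).
\]
Sum over $A$, and recall that $\vartheta\to\infty$.
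\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C}]
Let $\cA_=$ be the set of matrices in $\cA$ with column sums $1/K$. A matrix in $\cA_=$ that is not monomial has $l_0\le r(A)\le K-1$. By \eqref{eq:gap}, $\cE$ is positive at the uniform matrix, and both sums in $V_\beta$ are positive when the row sums are unequal. Thus $0<s_K<\infty$, and $L_\beta/\cT_\beta$ is a continuous positive function of $t$. Both $\cE$ and $V_\beta$ vanish on the monomial matrices of $\cA_=$.

In the simplex model,
\[
\Sigma(w)=I+\sum_{j<l}w_jw_l(\tilde\mu_j-\tilde\mu_l)(\tilde\mu_j-\tilde\mu_l)^T .
\]
The sum has rank $\#\{j:w_j>0\}-1$. Its $K-1$ largest eigenvalues are $\Delta^2$ times fixed continuous functions of $w$. Consequently $\cI\le C\log\Delta$, and
\begin{equation}\label{eq:r}
\hat\Phi(A)\le r(A)\log\Delta+O(1),\qquad \hat\Phi(A_N)\ge r(A)\log\Delta-O(1)\ \text{ if }A_N\to A .
\end{equation}
The last constant may depend on $A$.

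Every $A\in\cA_=$ is a limit of matrices in $\cA_N$ with the same support. To see this, take a connected component of the bipartite support graph of $A$, with $m$ rows and $i$ columns. Its mass is $i/K\ge ml_0$. Equality would force $i<m<K$ and $Kl_0=i/m$, which was excluded. So some row of the component has sum above $l_0$. Moving a little mass along paths of the support makes all row sums exceed $l_0$ and preserves the column sums. We can then rescale and round each column.

(i) It suffices to argue along subsequences. Let $\log\Delta\le(1-\epsilon)L_\beta$, and assume that $t$ converges. Choose $A\in\cA_=$ with $r(A)>0$ such that $\vartheta\,\cE(A)+V_\beta(A)\ge(1-\epsilon/2)r(A)L_\beta$ for all large $N$. By \eqref{eq:r}, its approximants with the same support satisfy $F\ge\epsilon l_0L_\beta/3$. On $\{\ov\ge1-\eta\}$ we have $F\le\vartheta\,\cE+V_\beta\le\epsilon l_0L_\beta/6$, for an $\eta>0$ that does not depend on the subsequence. This proves failure.

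Let $\log\Delta\ge(1+\epsilon)L_\beta$. Then $\cI+\cT_\beta=O(\log\Delta)$, and $F=o(\log\Delta)$ at the truth. If $A_N\to A$ and $A$ is not monomial, then \eqref{eq:r} gives
\[
F(A_N)\le r(A)(L_\beta-\log\Delta)+o(\log\Delta)\le-\Big(\frac{\epsilon l_0}{1+\epsilon}-o(1)\Big)\log\Delta .
\]
This proves recovery. Suppose also that $\Delta\ge N$, and that non-monomial matrices $A_N\in\cA_N$ converge to a monomial one. Some normalized row $w$ of $A_N$ has $w_jw_l\ge c/N$ for a pair $j\ne l$. Hence $\hat\Phi(A_N)\ge\frac{l_0}2\log(c\Delta^2/N)$, and $F(A_N)\le-(l_0/2-o(1))\log\Delta$. So the set of all incorrect partitions is negligible.

(ii) For $\beta\ge1$, use (i) and $L_\beta\ge s_K\vartheta$. For $\beta\le1$, use Theorem~\ref{thm:B}(ii), since $\cI=O(\vartheta)$.

(iii) In setting (a) we have $\vartheta^2/\beta+\tau=o(\vartheta)$, so $L_\beta\sim s_K\vartheta$ and (i) applies. In setting (b) the size term in \eqref{eq:fine} is cancelled. Theorem~\ref{thm:A} and the proof of (i) then hold with $V_\beta=0$ and $\cT_\beta=\vartheta$.
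\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:D}]
Proposition~\ref{prop:two} gives $s_2=\Pst/\sqrt2$.

At $\beta=1$, the term $\vartheta^2$ dominates $\vartheta$ and $\tau$. If the smaller class has proportion $\rho<1/2$, the least possible value of $r(A)$ is $1-\rho$. Therefore
\[
\frac{L_1}{\vartheta^2}\to\max_{l_0\le\rho\le1/2}\frac{-\log(4\rho(1-\rho))}{4(1-\rho)} .
\]
With $m=1-2\rho$, the derivative in $\rho$ has the sign of $-\log(1-m^2)-2m/(1-m)$. This is negative for $m>0$, because $-\log(1-m^2)\le m^2/(1-m^2)$. So the maximum is at $\rho=l_0$.

For total failure, pass to a subsequence on which $\log\Delta/\vartheta\to s<s_2$. In both settings $V_\beta$ can be dropped from $F$, and the error is $o(\vartheta)$. Approximants of the uniform matrix have $F/\vartheta\to s_2-s>0$. Let $A_N\to A$ with $\ov(A)\ge\eta$. By \eqref{eq:r}, $\limsup F(A_N)/\vartheta\le\cE(A)-s\,r(A)$. If $r(A)=1$, this is at most $s_2-s-c\eta^3$, by \eqref{eq:gap} and Proposition~\ref{prop:two}. Otherwise $r(A)\le1-l_0$, and Proposition~\ref{prop:two} bounds it by $(1-l_0)(s_2-s)$. Hence $\{\ov\ge\eta\}$ is negligible.
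\end{proof}

\section{Conclusion}

For $\sqrt N\ll P\ll N$, two effects compete with the signal in the GMM with class-specific covariances. One favours unequal class sizes. At $\beta=1$ it has order $P^2/N$ per observation, and it can be reduced by cooling or removed by reweighting. The other is a spin glass energy of order $P/\sqrt N$, which survives both modifications. So the temperature introduced in \cite{bs} does enlarge the range in which MFVBI finds the true classes, and Theorems~\ref{thm:C} and \ref{thm:D} give the exact limit of this gain. The obstruction lies in the posterior itself, so a richer variational family does not remove it.

Our results concern the posterior and the minimizers of the variational problem. They do not describe the local optimum that coordinate ascent reaches from a given starting point. We have not evaluated $s_K$ for $K\ge3$, nor treated the critical range $P\asymp\sqrt N$.

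\appendix
\section*{Appendix}
\section{Moment Computations}

\begin{lemma}\label{lem:mom}
Let $l_0N\le n\le N$. Let $h_i\sim\mathcal N(0,B_i)$, $i\le n$, be independent, with $B_i\preceq CI$ and $n^{-1}\sum_iB_i=I$. Then $D=n^{-1}\sum_ih_ih_i^T-I$ satisfies
\[
\E\tr D^2=\frac{P^2+P}n+O\Big(\frac PN\max_i\|B_i-I\|_F^2\Big),\qquad|\E\tr D^3|+\E\tr D^4\le\frac{CP^3}{N^2}.
\]
\end{lemma}
\begin{proof}
The matrices $Z_i=h_ih_i^T-B_i$ are independent and centred, with $\E Z_i^2=(\tr B_i)B_i+B_i^2\preceq CPI$. Since $\sum_i(B_i-I)=0$,
\[
\E\tr D^2=\frac{P^2+P}n+\frac1{n^2}\sum_i\Big((\tr(B_i-I))^2+\|B_i-I\|_F^2\Big).
\]
The first claim follows by Cauchy--Schwarz. Next, $\E\tr|Z_i|^p\le CP^p$ for $p=3,4$. Only equal indices contribute to $\E\tr D^3$, which is therefore $O(P^3/n^2)$. Finally, $|\tr(Z_iZ_jZ_iZ_j)|\le\tr(Z_i^2Z_j^2)$ gives
\[
n^4\,\E\tr D^4\le\sum_i\E\tr Z_i^4+3\sum_{i\ne j}\tr(\E Z_i^2\,\E Z_j^2)\le C(nP^4+n^2P^3).\qedhere
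\]
\end{proof}

\begin{lemma}\label{lem:covH}
Uniformly over $z,z'\in\sZ_0$, we have $\Cov(\cH(z),\cH(z'))=\frac14\tr(\Pi_z\Pi_{z'})+O(\sqrt{P/N})$.
\end{lemma}
\begin{proof}
Write $f(x)=-\frac12(x-1)^2+f_1(x)$. Then $xf_1'(x)^2\le C(x-1)^4$ for $x\ge0$. By (F1) and Lemma~\ref{lem:mom}, $\Var\tr f_1(W_S)\le CP^3/N^3$. So $f_1$ contributes to $\cH(z)$ a term of variance $O(P/N)$.

Put $Z_i=g_ig_i^T-I$. The quadratic part of $\cH(z)$ is the centred version of
\[
\frac1{4P}\sum_{i,j}(\Pi_z)_{ij}\tr(Z_iZ_j).
\]
The variables $\tr Z_i^2=|g_i|^4-2|g_i|^2+P$ are independent and have variance $O(P^3)$. So the diagonal part of this sum also has variance $O(P/N)$. The variables $\tr(Z_iZ_j)$, $i<j$, are centred and uncorrelated, with variance $2(P^2+P)$. The off-diagonal parts for $z$ and $z'$ thus have covariance
\[
\frac{P^2+P}{4P^2}\sum_{i\ne j}(\Pi_z)_{ij}(\Pi_{z'})_{ij}=\frac14\tr(\Pi_z\Pi_{z'})+O(1/P).
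\]
Cauchy--Schwarz bounds the cross terms.
\end{proof}

\section{An Inequality for the Parisi Constant}

Let $\gamma$ be a positive nondecreasing step function on $[0,1)$, and consider the backward equation
\begin{equation}\label{eq:pde}
\partial_tu+\tfrac12\big(\partial_x^2u+\gamma(t)(\partial_xu)^2\big)=0 .
\end{equation}
On an interval $[t_i,t_{i+1})$ where $\gamma=\gamma_i$, it is solved by
\[
u(t,x)=\gamma_i^{-1}\log\E\exp\big(\gamma_i\,u(t_{i+1},x+\sqrt{t_{i+1}-t}\,g)\big),\qquad g\sim\mathcal N(0,1).
\]
This recursion is monotone in the terminal data, commutes with adding constants, and preserves evenness. Let $u_\gamma$ be the solution with $u_\gamma(1,x)=|x|$. The theorem of Auffinger and Chen \cite{ac} states that
\begin{equation}\label{eq:ac}
\Pst=\inf_\gamma\mathcal P(\gamma),\qquad\mathcal P(\gamma)=u_\gamma(0,0)-\frac12\int_0^1t\gamma(t)\,dt .
\end{equation}
The functional is continuous in $L^1$. So the infimum may be restricted to step functions as above that jump at a prescribed point of $(0,1)$.

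The next proof cuts the functional at time $m^2$. This cut is suggested by the generalized TAP formula of Chen, Panchenko and Subag \cite{cps}.

\begin{lemma}\label{lem:parisi}
For every $N$ and every attainable $m\in(-1,1)$,
\[
\frac1N\,\E\max\Big\{H_N(\sigma-m\one):\sigma\in\{\pm1\}^N,\ \sum_i\sigma_i=mN\Big\}\le(1-m^2)\,\Pst .
\]
\end{lemma}
\begin{proof}
By symmetry assume $m\ge0$, and call the left side $E_m$. Fix $\gamma$, with a jump at $m^2$ if $m>0$. Let $\gamma_0<\dots<\gamma_{n-1}$ be its values on the intervals between $m^2=t_0<\dots<t_n=1$. Put
\[
\lambda_m=\inf_x\big(u_\gamma(m^2,x)-mx\big).
\]
This is finite, because $u_\gamma(t,x)\ge|x|$ by Jensen's inequality.

\emph{Step 1: Guerra's bound on $[m^2,1]$.} For $b>\gamma_{n-1}$, let $(w_\alpha)_{\alpha\in\mathbb N^n}$ be the weights of the Ruelle cascade with parameters $\gamma_i/b$. Put $s_{\alpha\alpha'}=t_{\alpha\wedge\alpha'}-m^2$, where $\alpha\wedge\alpha'$ is the length of the common prefix. Take independent centred Gaussian fields $\mathsf y_1,\dots,\mathsf y_N$ with covariance $s_{\alpha\alpha'}$, and $\mathsf y_0$ with covariance $Ns_{\alpha\alpha'}^2/2$.

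The vectors $v=\sigma-m\one$ satisfy $|v|^2=N(1-m^2)$ and $\sum_iv_i=0$. With $R=\langle v,v'\rangle/N$, the fields $H_N(v)+\mathsf y_0(\alpha)$ and $\sum_{i=1}^Nv_i\mathsf y_i(\alpha)$ have covariances
\[
\tfrac N2(R^2+s_{\alpha\alpha'}^2)\ \ge\ NR\,s_{\alpha\alpha'},
\]
with equality on the diagonal. Gaussian interpolation therefore gives, for every real $x$,
\[
\frac1b\E\log\sum_{\alpha,v}w_\alpha e^{b(H_N(v)+\mathsf y_0(\alpha))}\le\frac1b\E\log\sum_{\alpha,v}w_\alpha e^{b\sum_iv_i(\mathsf y_i(\alpha)+x)} .
\]
Such cascade averages are computed by the recursion above \cite[Theorem 2.9]{panchenko}. The left side is at least $NE_m+\frac N2\int_{m^2}^1(t-m^2)\gamma\,dt$. On the right side, extend the sum to all $\sigma\in\{\pm1\}^N$. It is then at most $N\bar u(m^2,x)+N(\log2)/b$, where $\bar u$ solves \eqref{eq:pde} with terminal data $|x|-mx$. Substitution in \eqref{eq:pde} shows that
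\[
\bar u(t,x)=u_\gamma\big(t,x-m\bar\gamma(t)\big)-mx+\frac{m^2}2\bar\gamma(t),\qquad\bar\gamma(t)=\int_t^1\gamma(s)\,ds .
\]
Hence $\inf_x\bar u(m^2,x)=\lambda_m-\frac{m^2}2\bar\gamma(m^2)$. Letting $b\to\infty$ gives
\begin{equation}\label{eq:step1}
E_m\le\lambda_m-\frac12\int_{m^2}^1t\gamma(t)\,dt .
\end{equation}
If $m=0$, the right side is at most $\mathcal P(\gamma)$, and \eqref{eq:ac} finishes the proof.

\emph{Step 2: rescaling $[0,m^2]$.} Let $m>0$. By evenness, $u_\gamma(m^2,x)\ge m|x|+\lambda_m$. So $u_\gamma(0,0)\ge\lambda_m+\underline u(0,0)$, where $\underline u$ solves \eqref{eq:pde} on $[0,m^2]$ with terminal data $m|x|$. The function $m^{-2}\underline u(m^2t,mx)$ equals $u_{\hat\gamma}(t,x)$ for $\hat\gamma(t)=m^2\gamma(m^2t)$. Therefore
\[
\underline u(0,0)-\frac12\int_0^{m^2}t\gamma(t)\,dt=m^2\,\mathcal P(\hat\gamma)\ge m^2\,\Pst .
\]
Together with \eqref{eq:step1}, this gives $\mathcal P(\gamma)\ge E_m+m^2\Pst$. Take the infimum over $\gamma$.
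\end{proof}

\begin{thebibliography}{99}
\bibitem{alr} M. Aizenman, J. L. Lebowitz and D. Ruelle, Some rigorous results on the Sherrington--Kirkpatrick spin glass model, \emph{Comm. Math. Phys.} 112 (1987).
\bibitem{attias} H. Attias, A variational Bayesian framework for graphical models, \emph{Advances in Neural Information Processing Systems} 12 (2000).
\bibitem{ac} A. Auffinger and W.-K. Chen, Parisi formula for the ground state energy in the mixed $p$-spin model, \emph{Ann. Probab.} 45 (2017).
\bibitem{bs} A. Bahraini and S. Sadeghi, Mean field variational Bayesian inference and statistical mechanics of Gaussian mixture model, arXiv preprint, January 2026.
\bibitem{blei} D. M. Blei, A. Kucukelbir and J. D. McAuliffe, Variational inference: a review for statisticians, \emph{J. Amer. Statist. Assoc.} 112 (2017).
\bibitem{chandra} N. K. Chandra, A. Canale and D. B. Dunson, Escaping the curse of dimensionality in Bayesian model-based clustering, \emph{J. Mach. Learn. Res.} 24 (2023); arXiv:2006.02700.
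\bibitem{chatterjee} S. Chatterjee, Fluctuations of eigenvalues and second order Poincar\'e inequalities, \emph{Probab. Theory Related Fields} 143 (2009).
\bibitem{cps} W.-K. Chen, D. Panchenko and E. Subag, Generalized TAP free energy, \emph{Comm. Pure Appl. Math.} 76 (2023).
\bibitem{ddw} D. Davis, M. D\'iaz and K. Wang, Clustering a mixture of Gaussians with unknown covariance, arXiv:2110.01602.
\bibitem{dms} A. Dembo, A. Montanari and S. Sen, Extremal cuts of sparse random graphs, \emph{Ann. Probab.} 45 (2017).
\bibitem{guerra} F. Guerra, Broken replica symmetry bounds in the mean field spin glass model, \emph{Comm. Math. Phys.} 233 (2003).
\bibitem{gt} F. Guerra and F. L. Toninelli, The thermodynamic limit in mean field spin glass models, \emph{Comm. Math. Phys.} 230 (2002).
\bibitem{lt} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.
\bibitem{lesieur} T. Lesieur, C. De Bacco, J. Banks, F. Krzakala, C. Moore and L. Zdeborov\'a, Phase transitions and optimal algorithms in high-dimensional Gaussian mixture clustering, \emph{54th Allerton Conference} (2016).
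\bibitem{loffler} M. L\"offler, A. Y. Zhang and H. H. Zhou, Optimality of spectral clustering in the Gaussian mixture model, \emph{Ann. Statist.} 49 (2021).
\bibitem{npv} I. Nourdin, G. Peccati and F. G. Viens, Comparison inequalities on Wiener space, \emph{Stochastic Process. Appl.} 124 (2014).
\bibitem{panchenko} D. Panchenko, \emph{The Sherrington--Kirkpatrick Model}, Springer, 2013.
\bibitem{pham} T. M. Pham, D. Le and N. Ho, Weak limits and phase transitions in variational inference for mixture models, arXiv:2612.16309.
\bibitem{pisier} G. Pisier, Probabilistic methods in the geometry of Banach spaces, in \emph{Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986.
\bibitem{rose} K. Rose, E. Gurewitz and G. C. Fox, Statistical mechanics and phase transitions in clustering, \emph{Phys. Rev. Lett.} 65 (1990).
\bibitem{symons} M. J. Symons, Clustering criteria and multivariate normal mixtures, \emph{Biometrics} 37 (1981).
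\bibitem{talagrand} M. Talagrand, The Parisi formula, \emph{Ann. of Math.} 163 (2006).
\bibitem{wangyang} C. Wang and Y. Yang, Estimating the number of components in finite mixture models via variational approximation, arXiv:2404.16746.
\bibitem{wangblei} Y. Wang and D. M. Blei, Frequentist consistency of variational Bayes, \emph{J. Amer. Statist. Assoc.} 114 (2019).
\end{thebibliography}
\end{document}
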